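# A quasi-polynomial algorithm for approximating the least solution of almost linear complementarity problems with a Z-matrix and nonmonotone analytic source terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study obstacle problems for the mapping $Ax+\Psi(x)$ on a bounded box, where $A$ is an $n\times n$ Z-matrix and $\Psi$ is diagonal. The components of $\Psi$ are continuous and piecewise analytic, with given bounds. They need not be monotone, convex or concave, so there may be exponentially many solutions. We give a deterministic algorithm whose output lies between the least solution and the least solution of the problem with $\Psi$ increased by $2^{-p}$. Its running time is $(L+p)^{O(\log n)}$, where $L$ is the input length. The algorithm follows a path of lower solutions by recursive nonlinear elimination. We also prove that the same task is NP-hard for general Z-functions with cubic polynomial components.

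**MSC:** 90C33; 65H10; 68Q25

**Keywords:** almost linear complementarity problem; least solution; nonmonotone source term; quasi-polynomial algorithm

## 1 Introduction

Let $A=(a_{ij})$ be a real $n\times n$ matrix, let $\Psi(x)=(\Psi_1(x_1),\dots,\Psi_n(x_n))^T$, and put $F(x)=Ax+\Psi(x)$. For an obstacle $\phi\in R^n$, the almost linear complementarity problem [1, 2] asks for a vector $x$ with

$$x\ge\phi,\qquad F(x)\ge0,\qquad (x-\phi)^TF(x)=0. \tag{1.1}$$

We treat it together with its two-sided form, which has a second obstacle $\chi$:

$$\phi\le x\le\chi,\qquad F_i(x)\ge0\ \text{ if }x_i<\chi_i,\qquad F_i(x)\le0\ \text{ if }x_i>\phi_i. \tag{1.2}$$

Throughout, $A$ is a Z-matrix, that is, $a_{ij}\le0$ for $i\ne j$. Hence $F$ is a *Z-function*: each $F_i$ is nonincreasing in every $x_j$ with $j\ne i$.

Such problems come from discretized reaction-diffusion models with obstacles. Xu and Zeng [2], extending work on piecewise linear systems [3], proved that a linear number of reduced systems of equations suffices for (1.1) if $A$ is an M-matrix and every $\Psi_i$ is nondecreasing. The solution is then unique. However, the Bratu term $-\lambda e^{x}$, which is among their motivations, is decreasing. The Arrhenius term $-\lambda\exp(x/(1+\mu x))$ and the Allen–Cahn term $\lambda(x^3-x)$ also change curvature. Uniqueness is then lost. For example, $F_i(x)=x_i^3-x_i$ gives $3^n$ solutions in $[-2,2]^n$. Problem (1.2) still has a least solution, which is the state reached by monotone relaxation from the lower obstacle. Computing it is a global problem, because one must exclude all smaller solutions.

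Several methods address this task. Tamir's algorithm [4], a nonlinear version of Chandrasekaran's [5], reduces it to finding least solutions of systems of equations, but does not bound the cost of those. Monotone iteration [6] converges to the least solution, but near a turning point it can take a power of $1/\varepsilon$ steps to reach residual $\varepsilon$. For polynomial data, real algebraic methods [7] apply, with bounds exponential in $n$. For polynomial fixed point systems with nonnegative coefficients, Newton's method converges to the least solution [8, 9], by arguments that use the sign of the curvature. For explicitly given piecewise linear network models, least fixed points can be computed in polynomial time [10]. Finally, (1.2) can be discretized as a Tarski fixed point problem. Following the query bounds in [11], it was shown in [12] that *some* Tarski fixed point can be found in quasi-polynomial time. This does not yield the least one, whose computation is NP-hard in general [13].

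We show that the almost linear structure makes the least solution accessible, under the following hypothesis.

**Assumption 1.1** The Z-matrix $A$ and the vectors $\phi<\chi$ are rational, and $n\ge2$. Each $\Psi_i$ is real and continuous on $[\phi_i,\chi_i]$, and this interval is divided into pieces by given rational breakpoints. On each piece $[\xi,\xi']$, $\Psi_i$ agrees with a function that is holomorphic, and bounded by a given integer $M_0$, on

$$\{z\in\mathbb C:\operatorname{dist}(z,[\xi,\xi'])<\xi'-\xi\}.$$

The number $L$ bounds the total binary length of $A$, $\phi$, $\chi$, the breakpoints and $M_0$. At a real rational point, each of these holomorphic functions can be evaluated within $2^{-p}$ in time polynomial in $L$, $p$ and the length of the point.

Arbitrary rational polynomials, given by full lists of coefficients, satisfy this with $L$ polynomial in the input length. Exponential, Arrhenius, Michaelis–Menten and arctangent terms are covered on bounded intervals away from their singularities.

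Let $x^*(\tau)$ be the least solution of (1.2) after the constant $\tau$ is added to every $F_i$. Our main result, Theorem 4.1, says that under Assumption 1.1 a vector $x$ with

$$x^*(2^{-p})\le x\le x^*(0) \tag{1.3}$$

and residual at most $2^{-p}$ can be computed in time $(L+p)^{O(\log n)}$. No nondegeneracy is assumed, and no condition number appears. To our knowledge, no bound subexponential in both $n$ and $p$ was known, even for cubic $\Psi_i$. In contrast, computing a vector that satisfies (1.3) is NP-hard for general cubic Z-functions (Theorem 5.1).

The algorithm repeatedly eliminates a fixed fraction of the unknowns. It selects them by diagonal dominance, as the linear solvers of [14] do. Each elimination is valid only on a small neighborhood, whose size we measure by a variant of Smale's quantity $\gamma$ [15]. These neighborhoods may be exponentially small. The main point is that an increasing sequence of iterates uses only polynomially many of them at each level of the recursion. We prove this with Pólya's factorization of disconjugate differential equations [16, 17].

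Section 2 contains the matrix and scalar lemmas. Section 3 gives the recursive algorithm for systems of equations. Section 4 applies it to (1.2) and derives some extensions. Section 5 examines the assumptions, and Section 6 concludes.

## 2 Some preliminaries

Inequalities and absolute values of vectors and matrices are understood entrywise. A scalar added to or compared with a vector stands for the constant vector. We write $\|\cdot\|$ for the maximum norm and put $\mathbb D=\{z\in\mathbb C:|z|<4\}$. For real $\tau$, let

$$\mathcal S_\tau=\{y\in[\phi,\chi]:\ \text{for each }i,\ F_i(y)\ge-\tau\text{ or }y_i=\chi_i\}.$$

The first lemma records the least element property [4] and a discrete form of Serrin's sweeping principle (see [6]).

**Lemma 2.1** *Let $F$ be a continuous Z-function on $[\phi,\chi]$.*

(a) *The set $\mathcal S_\tau$ has a least element $x^*(\tau)$, which is the least solution of (1.2) for $F+\tau$. It is nonincreasing in $\tau$ and tends to $x^*(0)$ as $\tau\downarrow0$.*

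(b) *Let a continuous path in $[\phi,\chi]$ start at a point $\le x^*(0)$. If only coordinates in $J$ move, and $F_J<0$ along the path, then the whole path is $\le x^*(0)$.*

*Proof* (a) The set $\mathcal S_\tau$ is compact, contains $\chi$ and all solutions, and is closed under componentwise minima. So it has a least element $y$. If $y_i>\phi_i$ and $F_i(y)>-\tau$, a small decrease of $y_i$ stays in $\mathcal S_\tau$, which is impossible. Hence $y$ is a solution. The sets grow with $\tau$, which gives monotonicity. The limit as $\tau\downarrow0$ belongs to $\mathcal S_0$ and is at most $x^*(0)$.

(b) Let $z\le x^*=x^*(0)$ be a point of the path. Suppose $i\in J$ and $x_i^*<\chi_i$. Then $z_i<x_i^*$, since equality would give $F_i(z)\ge F_i(x^*)\ge0$. The other coordinates never exceed those of $x^*$. Thus the set of parameters at which the path is $\le x^*$ is open as well as closed. □

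The next lemma selects the unknowns to be eliminated.

**Lemma 2.2** *Let $P\ge0$ be a rational $n\times n$ matrix with zero diagonal. In polynomial time one can find either*

(a) *a vector $v\ge0$, $v\ne0$, with $Pv\ge2v$; or*

(b) *a set $E$ with $|E|\ge n/16$ such that $G=(I-P_{EE})^{-1}$ exists, $G\ge0$ and $G^2\le2nG$.*

*Proof* Linear programming finds $v$ as in (a) if there is one. Otherwise $P$ has spectral radius less than 2, by the Perron–Frobenius theorem. Then $v=(2I-P)^{-1}(1,\dots,1)^T$ is positive, and the weights $w_{ij}=P_{ij}v_j/v_i$ have row sums at most 2.

Color the indices in order with eight colors. Give $i$ a color that minimizes the sum of $w_{ij}+w_{ji}$ over earlier $j$ of that color. The total weight within color classes is at most $n/4$. So at least $n/2$ rows have weight at most $1/2$ within their own class. Let $E$ consist of those rows of the most frequent color among them.

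Then $|E|\ge n/16$ and $P_{EE}v_E\le v_E/2$. Hence $G=\sum_{m\ge0}P_{EE}^m$ converges and $G_{ll}\le2$. The entry $G_{ij}$ is the total weight of the walks in $E$ from $i$ to $j$. Splitting a walk at its first visit to $l$ shows that the walks visiting $l$ have weight $G_{il}G_{lj}/G_{ll}$. This gives the familiar path product inequality $G_{il}G_{lj}\le G_{ll}G_{ij}$. Summation over $l$ proves (b). □

The remaining two lemmas will bound the number of iterations.

**Lemma 2.3** *For $u\in[0,\frac12]$, let $q_u$ be a real polynomial of degree less than $d$. Assume that its coefficients are piecewise continuous in $u$ and have absolute sum at most $\frac12$. For a real polynomial $h\ne0$ of degree less than $d$, the solution $y_h$ of*

$$y(s)=h(s)+\int_0^sq_u(s)y(u)\,du \tag{2.1}$$

*has at most $d-1$ zeros in $[0,\frac12]$.*

*Proof* The integral operator has norm at most $1/4$ on $C[0,s]$ for $s\le1/2$, so $y=y_h$ is well defined. Consider the polynomials $h_s=h+\int_0^sy(u)q_u\,du$, and put $a_m(s)=h_s^{(m)}(s)/m!$. Then $a_0=y$, $a_d=0$ and

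$$a_m'=(m+1)a_{m+1}+\frac{q_s^{(m)}(s)}{m!}\,a_0,\qquad 0\le m<d.$$

Write this as $a'=Wa$. The matrix $W$ has superdiagonal $1,\dots,d-1$ and zeros above it. Let $Y$ be the fundamental matrix with $Y(0)=I$.

We claim that no leading principal minor of $Y(s)$ vanishes. Suppose that the minor of order $m$ vanishes at $s>0$. Then there is an initial polynomial $\tilde h\ne0$ of degree less than $m$ such that $\tilde h_s$ vanishes to order $m$ at $s$. Hence $\tilde h$ is the Taylor polynomial of degree $m-1$ at $s$ of $-\int_0^sy_{\tilde h}(u)q_u\,du$. Every Taylor polynomial of $q_u$ at $s$ is bounded by $1/2$ on $[0,s]$, because $s+|t-s|\le1$ there. With maxima taken over $[0,s]$, we obtain

$$\max|\tilde h|\le\tfrac14\max|y_{\tilde h}|\le\tfrac13\max|\tilde h|,$$

a contradiction.

Therefore $Y=XU$, with $X$ unit lower triangular and $U$ upper triangular and invertible. Both factors are continuous and piecewise $C^1$, and

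$$U'U^{-1}=X^{-1}WX-X^{-1}X'.$$

The left side is upper triangular. The right side agrees with $W$ on and above the superdiagonal. Thus $b=X^{-1}a=Ua(0)$ satisfies

$$b_0=y,\qquad b_m'=c_mb_m+(m+1)b_{m+1},\qquad b_d=0,$$

with piecewise continuous $c_m$.

By Rolle's theorem, applied to $b_m\exp(-\int c_m)$, there is a zero of $b_{m+1}$ between any two zeros of $b_m$. If $y$ had $d$ zeros, every $b_m$ would have a zero. The equations would then give $b_{d-1}\equiv0,\dots,b_0\equiv0$ in turn, and so $h=0$. □

For a holomorphic function $g$ with $g(t)\ne0$, put $\alpha_m=g^{(m)}(t)/m!$ and define

$$\nu=|\alpha_0|+|\alpha_1|,\qquad \gamma(g,t)=\max\Big\{1,\ \sup_{m\ge2}\big(m|\alpha_m|/\nu\big)^{1/(m-1)}\Big\}. \tag{2.2}$$

**Lemma 2.4** *Let $0<4\eta\le M$ and $d=\lceil\log_2(M/\eta)\rceil$. Let $g_0,\dots,g_N$ be holomorphic on $\mathbb D$, real at real points, and bounded by $M$. Suppose that there are numbers $c_k>0$ and points $t_k\in[0,\frac12]$ with*

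$$|g_k-g_{k+1}-c_k|\le c_k/2\ \text{ on }\mathbb D\quad(k<N),\qquad g_k(t_k)\le-\eta\quad(k\le N).$$

*Then $[0,\frac12]$ is a union of at most $2d^2$ closed intervals $Z$ of positive length $|Z|$ such that*

$$\gamma(g_k,t_k)\le38d^2/|Z|\qquad\text{whenever }t_k\in Z.$$

*Proof* If $|g|\le M'$ on $\mathbb D$, the coefficient of $t^m$ in $g'$ has modulus at most $(m+1)M'4^{-m-1}\le M'2^{-m-2}$. We use three consequences:

- the coefficients of $g'$ have absolute sum at most $M'/2$;
- $|g'|\le M'/3$ on $[0,\frac12]$;
- truncating $g'$ to degree less than $d$ changes it by at most $M'2^{-d-1}$ on $|t|\le1$.

*A common comparison function.* Put $\sigma_k=c_0+\dots+c_{k-1}$. Define $g(t,\sigma)$ by linear interpolation of $g(\cdot,\sigma_k)=g_k$, and continue it with slope $-1$ for $\sigma$ outside $[0,\sigma_N]$. On each linear piece, $\partial_\sigma g=-e(t)$ for a holomorphic $e$ with $|e-1|\le1/2$.

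For $s\in[0,\frac12]$, let $\sigma(s)$ be the unique root of $g(s,\sigma)=0$. This function is continuous. It is piecewise smooth, because the $g_k$ have finitely many zeros in $[0,\frac12]$. Put $\Delta(s)=\partial_tg(s,\sigma(s))$. We have $|g_k(s)|\ge|\sigma_k-\sigma(s)|/2$ and $|e'(s)|\le1/6$. Hence

$$|g_k'(s)-\Delta(s)|\le|g_k(s)|/3\qquad\text{for all }k\text{ and }s. \tag{2.3}$$

Since $\sigma'(s)=\Delta(s)/e(s)$, the derivative of $\partial_tg(t,\sigma(s))$ with respect to $s$ is $\Delta(s)Q_s(t)$, where $Q_s(t)=-e'(t)/e(s)$. Integration gives

$$\Delta(s)=\partial_tg(s,\sigma(0))+\int_0^sQ_u(s)\Delta(u)\,du. \tag{2.4}$$

*The intervals.* The initial estimates apply to $Q_u$ with $M'=1$. They apply to $\partial_tg(\cdot,\sigma)$ with $M'=M$, since it is a convex combination of the $g_k'$. Let $h$ and $q_u$ be the truncations of $\partial_tg(\cdot,\sigma(0))$ and $Q_u$. Comparing (2.1) with (2.4), we get

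$$\max|\Delta-y_h|\le\tfrac43\big(\eta/2+\eta/12\big)\le\eta.$$

The solution $y_1$ of (2.1) for the constant polynomial 1 lies in $[\frac23,\frac43]$. Since $y_h-cy_1=y_{h-c}$, Lemma 2.3 shows that $y_h/y_1$ is either constant or takes each value at most $d-1$ times. Also $|y_h/y_1|\le\frac32(M/3+\eta)\le2^d\eta$.

Unless this ratio is constant, cut $[0,\frac12]$ wherever it equals $\pm2^j\eta$ for some $0\le j\le d$. There are at most $2d^2$ resulting intervals. On each of them, $\varrho=\max\{|y_h/y_1|,\eta\}$ varies by a factor of at most 2. Since $\frac23\varrho\le|\Delta|+\eta\le\frac{10}3\varrho$, each interval $Z$ satisfies

$$\max_Z|\Delta|\le10(|\Delta(t)|+\eta)\qquad(t\in Z). \tag{2.5}$$

*The bound on $\gamma$.* Let $t_k\in Z$, and use the notation (2.2) for $g_k$ at $t_k$. Put $\mu=\max_Z|g_k'|$. From (2.3), (2.5) and $\eta\le|\alpha_0|$,

$$\mu\le10\big(|\alpha_1|+\tfrac43|\alpha_0|\big)+\tfrac13\big(|\alpha_0|+\mu/2\big),$$

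so $\mu\le17\nu$. The truncation of $g_k'$ is therefore bounded by $18\nu$ on $Z$.

Markov's inequality states that $\max_Z|\pi'|\le(2d^2/|Z|)\max_Z|\pi|$ for every polynomial $\pi$ of degree at most $d$. Apply it $l$ times to the truncation. Apply Cauchy's estimate on the disc of radius $1/2$ about $t_k$ to the remainder. For $l\ge1$ this gives

$$(l+1)|\alpha_{l+1}|\le18\nu(2d^2/|Z|)^l+2^{l-1}\eta\le19\nu(2d^2/|Z|)^l,$$

which proves the lemma. □

## 3 A recursive algorithm for the reduced systems

Eliminating unknowns destroys almost linearity. We therefore work in a larger class, which local elimination preserves.

**Definition 3.1** A holomorphic map $\Phi:\mathbb D^n\to\mathbb C^n$ is *$M$-admissible* if it is real at real points, $\|\Phi\|\le M$, and there are constants $b_{ij}\ge0$ with

$$|\partial_j\Phi_i(z)+b_{ij}|\le b_{ij}/2\qquad(i\ne j,\ z\in\mathbb D^n).$$

Let $\Phi$ be $M$-admissible with $\Phi(0)\le0$, where $M$ and $1/\varepsilon$ are positive integers. We seek a rational $x\in[0,1]^n$ such that

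- **(S1)** a continuous path in $[0,1]^n$ joins $0$ to $x$, and $\Phi\le\varepsilon$ on it;
- **(S2)** either $\|x\|\ge1/2$ or $\Phi(x)\ge0$.

For $n=0$ the answer is the empty vector, whose norm is zero. For $n\ge1$, put

$$\Lambda=\lceil\log_2(2nM/\varepsilon)\rceil,\qquad N=C_0n^3\Lambda^4,\qquad \eta=\frac{\varepsilon}{8N},\qquad\theta=\frac1{100n},$$

where $C_0$ is a large absolute integer. Iteration $k$ works with the map

$$f_i^k(z)=\Phi_i(z)-\eta\sum_{j\ne i}z_j-(2k+1)\eta.$$

For $k<N$ we have $\|f^k-\Phi\|\le6N\eta$ and $\|f^k\|\le2M$ on $\mathbb D^n$.

**Algorithm 3.1** Start with $x^0=0$ and $k=0$.

*Step 1:* If $\|x^k\|\ge1/2$, return $x^k$. Otherwise write $x=x^k$ and $f=f^k$. Let $\gamma_i$ be the quantity (2.2) at $x_i$ for $f_i$, regarded as a function of its $i$th variable with the others fixed at $x$. Choose rational radii $r_i$ with

$$\theta/8\le r_i\gamma_i\le\theta/4.$$

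Either find an index $i$ with $\partial_if_i(x)\le2|f_i(x)|$, or establish that $\partial_if_i(x)\ge|f_i(x)|$ for all $i$. In the first case, obtain $\hat x$ from $x$ by adding $r_i$ to $x_i$, and go to Step 4.

*Step 2:* With relative error at most $\theta/20$, compute rational approximations

$$D_i\approx\partial_if_i(x),\qquad B_{ij}\approx-\partial_jf_i(x)\ \ (i\ne j),\qquad q_i\approx-f_i(x)/D_i.$$

Put $B_{ii}=0$ and $D=\operatorname{diag}(D_i)$, and apply Lemma 2.2 to $P=D^{-1}B$. In case (a), scale $v$ so that $\max_iv_i/r_i=1$, put $\hat x=x+v$, and go to Step 4.

*Step 3:* In case (b), let $K$ be the complement of $E$, and put $H=GP_{EK}$. Define

$$s=\min\Big\{1,\min_{i\in E}\frac{r_i}{4(Gq_E)_i}\Big\},\qquad \rho_j=\min\Big\{r_j,\min_{i\in E}\frac{r_i}{4nH_{ij}}\Big\}\quad(j\in K).$$

For $0\le\lambda\le s$ and $|w|\le\rho$, let $u(\lambda,w)$ be the solution, given by Lemma 3.1 below, of

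$$f_E(x_E+u,\,x_K+w)=(1-\lambda)f_E(x). \tag{3.1}$$

For $\zeta\in\mathbb D^K$, put $w_j=\rho_j\zeta_j/4$ and

$$z(\zeta)=(x_E+u(s,w),\,x_K+w),\qquad\tilde\Phi(\zeta)=f_K(z(\zeta)).$$

Call the algorithm for $\tilde\Phi$ with bound $2M$ and tolerance $\eta/2$. If it returns $\zeta$, put $\hat x=z(\zeta)$.

*Step 4:* Choose $x^{k+1}$, with entries that are integer multiples of $\eta/(8M)$, such that $\hat x\le x^{k+1}\le\hat x+\eta/(2M)$. If Step 3 was executed with $s=1$ and $\|\zeta\|<1/2$, return $x^{k+1}$. Otherwise increase $k$ by one and return to Step 1.

**Remark 3.1** The alternatives in Step 1 overlap, and we shall see that $|f_i(x)|\ge\eta$. Thus approximate values of $\Phi$ at real points suffice for every decision. The constants $b_{ij}$ need not be known.

In the next two lemmas we assume

$$k<N,\qquad x\in[0,\tfrac12)^n,\qquad f(x)\le-\eta. \tag{3.2}$$

We first collect some estimates for complex $z$ with $|z-x|\le r$. Note that $r\le\theta/4$. If $z$ differs from $x$ only in coordinate $i$, then (2.2) and a geometric series give

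$$|\partial_if_i(z)-\partial_if_i(x)|\le\tfrac\theta3\big(|f_i(x)|+|\partial_if_i(x)|\big). \tag{3.3}$$

Suppose that Step 2 is reached. Then the right side of (3.3) is at most $\frac23\theta\,\partial_if_i(x)$. For $j\ne i$ we have $-\partial_jf_i(x)\ge\eta+b_{ij}/2$. By Cauchy's estimate, the derivative of $\partial_jf_i$ in any direction of norm one has modulus at most $b_{ij}/6\le B_{ij}/2$ on $\|z\|\le1$. Consequently, whenever $|z-x|\le r$,

$$|\partial_jf_i(z)+B_{ij}|\le\theta B_{ij}\quad(j\ne i), \tag{3.4}$$

$$|\partial_if_i(z)-D_i|\le\tfrac34\theta D_i+\tfrac12\sum_jB_{ij}|z_j-x_j|. \tag{3.5}$$

**Lemma 3.1** *Suppose that Step 3 is reached, and put $\omega=sGq_E+H\rho$. Then $0<2\omega\le r_E$, and (3.1) has a unique solution with $|u|\le2\omega$. It depends continuously on $(\lambda,w)$, and for real $0\le w\le\rho$ it satisfies*

$$u(\lambda,w)\ge\tfrac12(\lambda Gq_E+Hw). \tag{3.6}$$

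*Moreover, $\tilde\Phi$ is $2M$-admissible and $\tilde\Phi(0)\le0$.*

*Proof* The bounds on $\omega$ follow from the choice of $s$ and $\rho$. Since $\omega=G(sq_E+P_{EK}\rho)$, we have

$$P_{EE}\,\omega+P_{EK}\rho\le\omega,\qquad G\omega\le2n\omega,$$

the latter by Lemma 2.2. Let $|u|\le2\omega$, $|w|\le\rho$ and $z=(x_E+u,x_K+w)$. For $i\in E$, the sum in (3.5) is at most $2D_i\omega_i\le\theta D_i/4$. Hence

$$D_E^{-1}\partial_Ef_E(z)=I-P_{EE}+R,\qquad|R|\le\theta(I+P_{EE}),\qquad|GR|\le2\theta G.$$

Consider the map

$$T(u)=u-GD_E^{-1}\big[f_E(x_E+u,x_K+w)-(1-\lambda)f_E(x)\big]. \tag{3.7}$$

Its derivative is $-GR$. In the norm $\max_i|u_i|/\omega_i$, it therefore has Lipschitz constant at most $4n\theta=1/25$. By (3.4), $|T(0)|\le(1+\theta)\omega$. So $T$ maps $\{|u|\le2\omega\}$ into $\{|u|\le1.1\omega\}$ and has a unique fixed point there. This point is real for real data. It is analytic in $(\lambda,w)$ by the implicit function theorem, and $u(0,0)=0$.

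Put $\tilde G=(I-P_{EE}+R)^{-1}$. The Neumann series and Lemma 2.2 give the entrywise bound

$$|\tilde G-G|\le\sum_{l\ge1}(2\theta G)^lG\le\sum_{l\ge1}(4n\theta)^lG=G/24.$$

Differentiating (3.1), we find $\partial_\lambda u=-\tilde GD_E^{-1}f_E(x)$ and $\partial_wu=-\tilde GD_E^{-1}\partial_Kf_E(z)$. Therefore

$$|\partial_\lambda u-Gq_E|\le Gq_E/16,\qquad|\partial_wu-H|\le H/16. \tag{3.8}$$

Integration proves (3.6). In particular $u(s,0)\ge0$, so $\tilde\Phi(0)\le f_K(x)\le0$.

For distinct $i,j\in K$,

$$-\frac{\partial\tilde\Phi_i}{\partial\zeta_j}=\frac{\rho_j}4\Big(-\partial_jf_i+\sum_{l\in E}(-\partial_lf_i)\frac{\partial u_l}{\partial w_j}\Big).$$

By (3.4) and (3.8), this differs from the positive constant $\frac{\rho_j}4(B_{ij}+\sum_{l\in E}B_{il}H_{lj})$ by less than half of that constant. Thus $\tilde\Phi$ is $2M$-admissible. □

**Lemma 3.2** *Suppose that the recursive call, if there is one, satisfies (S1) and (S2). Then $x^{k+1}\ge x^k$, and these points are joined by a path in $[0,1]^n$ on which $f\le\eta$. If the algorithm returns in Step 4, then $\Phi(x^{k+1})\ge0$. Otherwise*

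$$x_i^{k+1}-x_i^k\ge\frac{r_i}{64n}\qquad\text{for some }i. \tag{3.9}$$

*Proof* We first join $x$ to $\hat x$ within $[x,x+r]$ by a path on which $f\le\eta/2$.

For a move in Step 1, (3.3) gives $\partial_if_i\le3|f_i(x)|$ on the segment from $x$ to $\hat x$. Hence $f_i$ stays negative, and the other components do not increase.

For a move in Step 2, apply (3.5) to the change in $x_i$ alone, and then (3.4) to the changes in the other variables. For $0\le\lambda\le1$,

$$f_i(x+\lambda v)\le f_i(x)+\lambda D_i\big[(1+\theta)v_i-(1-\theta)(Pv)_i\big]\le f_i(x).$$

In both cases some coordinate advances by its full radius.

For a move in Step 3, first follow $(x_E+u(\lambda,0),x_K)$ for $0\le\lambda\le s$. Here $f\le0$, by (3.1) and (3.6). Then follow the image under $z(\cdot)$ of the path from the recursive call. On this part $f_E\le0$ and $f_K\le\eta/2$. There are three cases.

- If $s<1$, then (3.6) shows that some $i\in E$ advances by at least $r_i/8$.
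- If $\zeta_j\ge1/2$ for some $j$, then $w_j\ge\rho_j/8$. Either $\rho_j=r_j$, or $H_{ij}\rho_j=r_i/(4n)$ for some $i\in E$. In view of (3.6), both possibilities give (3.9).
- Otherwise $s=1$ and $\|\zeta\|<1/2$, and the algorithm returns. By (3.1) and (S2), $f(\hat x)\ge0$.

Finally, append the segment from $\hat x$ to $x^{k+1}$. On $[0,1]^n$ the map $f$ has Lipschitz constant at most $2M/3$, so it changes by at most $\eta/3$ on this segment. In the returning case, $\Phi(x^{k+1})\ge f(x^{k+1})+\eta\ge0$. □

**Theorem 3.1** *Let $\Phi$ be $M$-admissible with $\Phi(0)\le0$. Then Algorithm 3.1 returns a point satisfying (S1) and (S2) within $N$ iterations. Including all recursive calls, it uses $(2n\Lambda)^{O(\log 2n)}$ bit operations and evaluations of $\Phi$. The evaluation points, the requested precisions and the output have length polynomial in $n$ and $\Lambda$.*

*Proof* We use induction on $n$. Lemma 3.1 shows that the recursive calls have valid inputs. Since $f^{k+1}=f^k-2\eta$, Lemma 3.2 preserves (3.2) as long as $k<N$ and the algorithm has not returned. On the concatenated paths, $\Phi\le\eta+6N\eta\le\varepsilon$. Thus any point returned within $N$ iterations satisfies (S1) and (S2).

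*Number of iterations.* Suppose that iterations $0,\dots,N-1$ end without a return. Fix $i$. Let $g_k$ be $f_i^k$ as a function of its $i$th variable, with the others fixed at $x^k$. The iterates increase, so admissibility gives

$$|g_k-g_{k+1}-c_k|\le c_k/2,\qquad c_k=2\eta+\sum_{j\ne i}(b_{ij}+\eta)(x_j^{k+1}-x_j^k).$$

Lemma 2.4 applies with the bound $2M$, the points $t_k=x_i^k$, and $d=\lceil\log_2(2M/\eta)\rceil$.

Charge each iteration to an index $i$ satisfying (3.9) and to one of its intervals $Z$ containing $x_i^k$. That iteration increases $x_i$ by at least

$$\frac{1}{64n}\cdot\frac\theta8\cdot\frac{|Z|}{38d^2}.$$

So each pair $(i,Z)$ is charged $O(n^2d^2)$ times. There are at most $2nd^2$ pairs, whence $N=O(n^3d^4)$ with an absolute implied constant. Since $d=O(\Lambda+\log C_0)$, this contradicts $N=C_0n^3\Lambda^4$ when $C_0$ is large enough.

*Work in one iteration.* Cauchy's estimate gives $m|\alpha_m|\le2M\,2^{-m}$ in (2.2), and $\nu\ge\eta$. Hence only orders $m\le d$ affect $\gamma_i$, and $\gamma_i\le2M/\eta$. Difference quotients give the required derivatives, using polynomially many evaluations of polynomial precision.

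The numbers $r_i$, $D_i$, $B_{ij}$ ($i\ne j$) and $q_i$ lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$, and we choose them with $O(\Lambda)$ bits. Then $v$, $G$, $H$, $s$, $\rho$ and $\omega$ are computed exactly in polynomial time.

To evaluate $z(\zeta)$ or $\tilde\Phi(\zeta)$ within $2^{-p}$, iterate (3.7) $O(p+\Lambda)$ times from zero. A working precision of $p+(2n\Lambda)^{O(1)}$ bits suffices, because $T$ is a contraction and maps its domain into $\{|u|\le1.1\omega\}$.

*Total work.* Each recursive call multiplies the dimension by at most $15/16$, so the depth is $O(\log2n)$. It multiplies $\Lambda$ by at most an absolute constant. Thus all values of $\Lambda$, and all precisions, stay polynomial in the original $n$ and $\Lambda$. Each call makes polynomially many further calls and evaluations. Each evaluation at one level needs polynomially many evaluations at the preceding level. Multiplying these bounds over the levels proves the theorem. □

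## 4 The obstacle problem and some extensions

We now return to (1.2). As in [2, 4, 5], the outer iteration maintains a growing set of indices that have been released from the lower obstacle.

Let $\varepsilon=2^{-p}$, where $p$ is a positive integer. Choose an integer $M=2^{O(L)}$ that bounds $|F_i|+1$ for all the holomorphic extensions in Assumption 1.1. With a large absolute integer $C_1$, put

$$N_1=C_1(L+p)^2,\qquad\delta=\frac{\varepsilon}{4N_1},\qquad\tau_k=\frac\varepsilon2-k\delta.$$

**Algorithm 4.1** Start with $x=\phi$, $\mathcal I=\emptyset$ and $k=0$.

*Step 1:* Let $J=\{i\in\mathcal I:x_i<\chi_i\}$. For $i\in J$, let $[\xi_i,\xi_i']$ be the piece with $\xi_i\le x_i<\xi_i'$. If $\xi_i'-x_i\le(\delta/M)(\xi_i'-\xi_i)$ for some $i\in J$, set $x_i:=\xi_i'$ for one such $i$ and go to Step 4.

*Step 2:* Let $y_i(\zeta)=x_i+(\xi_i'-x_i)\zeta_i/4$ for $i\in J$, and $y_i(\zeta)=x_i$ otherwise. Using the extensions on the current pieces, apply Algorithm 3.1 with tolerance $\delta$ to

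$$\Phi(\zeta)=F_J(y(\zeta))+\tau_k.$$

For its output $\zeta$, set $x:=y(\zeta)$. If $\|\zeta\|\ge1/2$, go to Step 4.

*Step 3:* For each $i\notin\mathcal I$, compute $F_i(x)$ within $\varepsilon/4$. Add $i$ to $\mathcal I$ if the computed value is at most $-3\varepsilon/4$. If no index is added, return $x$.

*Step 4:* Increase $k$ by one and return to Step 1.

**Theorem 4.1** *Under Assumption 1.1, Algorithm 4.1 runs in time $(L+p)^{O(\log n)}$. With $\varepsilon=2^{-p}$, its output is a rational vector satisfying*

$$x^*(\varepsilon)\le x\le x^*(0),\qquad F_i(x)\ge-\varepsilon\ \text{ if }x_i<\chi_i,\qquad F_i(x)<0\ \text{ if }x_i>\phi_i.$$

*Proof* We show that, at the start of iteration $k\le N_1$,

$$\phi\le x\le x^*(0),\qquad x_i=\phi_i\ \ (i\notin\mathcal I),\qquad F_i(x)\le-\tau_k\ \ (i\in\mathcal I). \tag{4.1}$$

This holds for $k=0$. Assume it for some $k<N_1$.

On a piece we have $|\partial_iF_i|\le M/(\xi_i'-\xi_i)$, by Cauchy's estimate. So a move in Step 1 raises $F_i$ by at most $\delta$ along its segment. In Step 2, $\Phi$ is $M$-admissible, because its off-diagonal derivatives are nonpositive constants. Also $\Phi(0)\le0$, and $y(\zeta)$ stays in the current pieces for $\zeta\in[0,1]^J$.

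In either step, therefore, the old and new points are joined by a path on which every moving coordinate has

$$F_i\le-\tau_{k+1}\le-\varepsilon/4.$$

Lemma 2.1(b) keeps the new point below $x^*(0)$. The new point is at least the old one, so $F_i$ does not increase for the other coordinates. An index added in Step 3 has $F_i(x)\le-\varepsilon/2$. This proves (4.1) for $k+1$, also in an iteration that returns.

There are at most $L$ pieces, and Step 1 moves at most once for each. If $\zeta_i\ge1/2$ in Step 2, then $\xi_i'-x_i$ is multiplied by at most $7/8$. This happens at most $1+6\log_2(M/\delta)$ times per piece. Step 3 is executed at most $n+1$ times. The total is $O(L(L+p+\log C_1))$, which is less than $N_1$ for large $C_1$. Hence the algorithm returns before iteration $N_1$.

At that moment, (S2) gives $F_J(x)\ge-\tau_k$, and Step 3 gives $F_i(x)\ge-\varepsilon$ for $i\notin\mathcal I$. The remaining coordinates lie on the upper obstacle. Thus $x\in\mathcal S_\varepsilon$, and so $x\ge x^*(\varepsilon)$. The other inequalities follow from (4.1). Each iteration adds polynomially many bits to $x$, so Theorem 3.1 gives the running time. □

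By Lemma 2.1(a), the outputs converge to the least solution as $p\to\infty$. Applying the algorithm to $-F(-x)$ on $[-\chi,-\phi]$ gives the corresponding result for the greatest solution. The two runs together enclose all solutions of (1.2).

For the one-sided problem, $\chi$ serves as a bound on the search region.

**Corollary 4.1** *Let each $\Psi_i$ be defined on $[\phi_i,\infty)$, and let Assumption 1.1 hold on $[\phi,\chi]$. The output $x$ lies below every solution of (1.1), and one of the following holds.*

(a) *Some $x_i=\chi_i$. Then no $y\in[\phi,\chi]$ satisfies $F(y)\ge0$.*

(b) *All $x_i<\chi_i$. Then $F(x)\ge-\varepsilon$ and $\|\min\{x-\phi,F(x)\}\|\le\varepsilon$.*

*Proof* If $y\ge\phi$ and $F(y)\ge0$, then $\min\{y,\chi\}\in\mathcal S_0$, so $y\ge x$. If also $y\le\chi$ and $x_i=\chi_i$, then $F_i(y)\le F_i(x)<0$, a contradiction. Part (b) follows directly from Theorem 4.1. □

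**Remark 4.1** The mixed problems of [2] are covered when the equation indices are given lower bounds for which $F_i(\phi)\le0$. In case (b), each such index satisfies $-\varepsilon\le F_i(x)\le0$, whether or not it has moved.

The least solution can jump when the load changes, so (1.3) is a backward error statement. For most uniform load shifts it also gives a certified forward error.

**Corollary 4.2** *Under Assumption 1.1, let $\tau$ be an integer multiple of $\varepsilon$. Let $x^-$ and $x^+$ be the outputs for $F+\tau$ and $F+\tau-\varepsilon$. Then $x^-\le x^*(\tau)\le x^+$. Among the multiples of $\varepsilon$ in $[0,1)$, the fraction for which $\|x^+-x^-\|_1>\sqrt\varepsilon$ is at most $2\sqrt\varepsilon\,\|\chi-\phi\|_1$.*

*Proof* Theorem 4.1 gives

$$x^*(\tau+\varepsilon)\le x^-\le x^*(\tau)\le x^+\le x^*(\tau-\varepsilon).$$

By monotonicity, the sum of $\|x^*(\tau-\varepsilon)-x^*(\tau+\varepsilon)\|_1$ over these $\tau$ telescopes to at most $2\|\chi-\phi\|_1$. There are $1/\varepsilon$ values of $\tau$. □

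The critical load, at which the inequality $F\ge\lambda$ ceases to be solvable in the box, can be approximated with no exceptional cases.

**Corollary 4.3** *Under Assumption 1.1, the value*

$$\mu=\max_{\phi\le x\le\chi}\ \min_iF_i(x)$$

*can be computed within $2^{-p}$, together with a point attaining it within $2^{-p}$, in time $(L+p)^{O(\log n)}$.*

*Proof* Run Algorithm 4.1 on $F-\lambda$ with $\varepsilon=2^{-p-1}$. As in Corollary 4.1, it either proves $\mu<\lambda$ or finds $x$ with $F(x)\ge\lambda-\varepsilon$. Bisection on $\lambda\in[-M,M]$ needs $O(L+p)$ runs. □

## 5 The role of the assumptions

Lemma 2.1 holds for every continuous Z-function. Theorem 4.1 does not extend even to polynomial Z-functions, unless every problem in NP can be solved in quasi-polynomial time.

**Theorem 5.1** *It is NP-hard to compute a vector satisfying (1.3), given a rational box, an integer $p$ in unary, and a Z-function on $R^n$ whose components are rational polynomials of degree at most three.*

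*Proof* We reduce from PARTITION [18]. Given positive integers $s_1,\dots,s_m$ with sum $S$, this problem asks whether $\sum_j\pm s_j=0$ for some choice of signs.

*A scalar test.* Let $\beta(b)$ be the real root $w$ of $w^3+3b^2w=4$. It is positive, even, and decreasing in $|b|$, with $\beta(1)=1$ and $\beta(0)<1.6$. Put $\kappa=1/(40S)$ and define the following functions of $t$:

$$y_1=t,\qquad y_{j+1}=\frac{\beta(y_j)-1}{\kappa},\qquad z=\sum_{j=1}^ms_jy_j,\qquad\Theta=\beta(y_{m+1})+\beta(z)-3.$$

The identity $b^2=(4-w^3)/(3w)$ shows that $|y_{j+1}|\le2$ implies $\big||y_j|-1\big|\le6\kappa$. So if $|y_{m+1}|\le2$, then $z$ is within $0.15$ of $\sum_js_j\operatorname{sign}y_j$. Conversely, solving backwards from $y_{m+1}=0$ realizes any prescribed signs at some $t\in[-2,2]$.

If a partition exists, then $\Theta(t)\ge0$ at the corresponding $t$, because $\beta\ge1.5$ on $[-0.15,0.15]$. If $\Theta(t)\ge-0.1$ for some $t$, both values of $\beta$ exceed $1.3$. Then $|y_{m+1}|$ and $|z|$ are less than $0.7$, and the signs of the $y_j$ form a partition.

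*The Z-function.* The first unknown is $t$. Each further unknown $v$ receives a row that is strictly increasing in $v$, nonincreasing in earlier unknowns, and independent of later ones. Setting these rows to zero gives each unknown a nominal value depending on $t$.

Say that a function $y$ is *carried with amplitude* $c\in(0,1]$ if two unknowns have nominal values $t\pm cy(t)$, and $c|y|\le3$ on $[-3,3]$. We use three constructions.

1. The rows $v-2t$ and $v$ carry $y_1$ with amplitude 1.

2. A rational affine combination $y$ of carried functions is carried with any sufficiently small amplitude $c$. Indeed, each of $t\pm cy$ is then a constant plus a convex combination of $t$ and the existing unknowns.

3. Let $y$ be carried by $v_+$ and $v_-$ with amplitude $c$. For $\sigma\in\{-1,1\}$, the row
$$(v-t)^3+(v-v_\pm)^3-\sigma c^3$$
has the nominal root $t+c(\pm y+\sigma\beta(y))/2$. Averaging the two roots for each $\sigma$ carries $\beta(y)$ with amplitude $c/2$.

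Thus $O(m)$ rows, with coefficients of polynomial length, carry $\Theta$ with some amplitude $c$. Give the first unknown the row $F_1=t-v$, where $v$ has nominal value $t-c\Theta(t)$. Restrict $t$ to $[-3,3]$ and the other unknowns to $[-7,7]$. All nominal values lie in this box.

*The two cases.* If a partition exists, the nominal values at a suitable $t\le2$ form a point of $\mathcal S_0$. Hence $x_1^*(0)\le2$.

Suppose that there is no partition. The root of each constructed row is nondecreasing and 1-Lipschitz in the earlier unknowns other than $t$. Replacing the right side $0$ by $-\varepsilon$ lowers the root by at most $2\varepsilon^{1/3}$. By induction, at any point of $\mathcal S_\varepsilon$ each unknown is at least its nominal value minus $2n\varepsilon^{1/3}$. At such a point,

$$F_1\le-c/10+2n\varepsilon^{1/3}<-\varepsilon$$

for $\varepsilon=2^{-p}$ with a suitable polynomially bounded $p$. Thus $x_1^*(\varepsilon)=3$. Any vector satisfying (1.3) distinguishes the two cases. □

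**Remark 5.1** Analyticity cannot be replaced by a bound on $k$ derivatives, even for one unknown. The function $F=-2\varepsilon$ on $[0,1]$ has $x^*(\varepsilon)=1$. Adding a bump of height $2\varepsilon$ and width of order $\varepsilon^{1/k}$ inside $(0,\frac12)$ keeps the $C^k$ norm bounded and gives $x^*(0)<1/2$. By the standard hidden bump argument, a deterministic method needs $\Omega(\varepsilon^{-1/k})$ evaluations.

## 6 Final remark

For a Z-matrix and piecewise analytic diagonal terms with given bounds, the least solution on a bounded box can be approximated in the sense of (1.3) in quasi-polynomial time. Neither monotonicity of the source nor a sign condition on its curvature is required.

This is a worst-case complexity result. The constants are large, and we make no claim about practical speed. The exponent $O(\log n)$ comes from paying a polynomial factor at every level of elimination. Whether a polynomial-time algorithm exists remains open.

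## References

1. Wang, ZY, Fukushima, M: A finite algorithm for almost linear complementarity problems. *Numer. Funct. Anal. Optim.* **28**, 1387-1403 (2007)
2. Xu, H, Zeng, J: Finite algorithms for the numerical solutions of a class of nonlinear complementarity problems. *J. Inequal. Appl.* (2015)
3. Brugnano, L, Casulli, V: Iterative solution of piecewise linear systems. *SIAM J. Sci. Comput.* **30**, 463-472 (2008)
4. Tamir, A: Minimality and complementarity properties associated with Z-functions and M-functions. *Math. Program.* **7**, 17-31 (1974)
5. Chandrasekaran, R: A special case of the complementary pivot problem. *Opsearch* **7**, 263-268 (1970)
6. Sattinger, DH: Monotone methods in nonlinear elliptic and parabolic boundary value problems. *Indiana Univ. Math. J.* **21**, 979-1000 (1972)
7. Renegar, J: On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symb. Comput.* **13**, 255-299 (1992)
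8. Etessami, K, Yannakakis, M: Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* **56**, Article 1 (2009)
9. Esparza, J, Kiefer, S, Luttenberger, M: Computing the least fixed point of positive polynomial systems. *SIAM J. Comput.* **39**, 2282-2335 (2010)
10. Besting, L, Hoefer, M, Huth, L: Computing Tarski fixed points in financial networks. In: *Proc. STACS* (2026)
11. Chen, X, Gao, R, Li, Y, Rubinstein, A, Yannakakis, M: Tarski fixed points in quasi-FPT queries. arXiv:2610.07055 (2026)
12. Tarski fixed points in quasipolynomial time. arXiv:2612.38252 (2026)
13. Etessami, K, Papadimitriou, C, Rubinstein, A, Yannakakis, M: Tarski's theorem, supermodular games, and the complexity of equilibria. In: *Proc. ITCS* (2020)
14. Kyng, R, Lee, YT, Peng, R, Sachdeva, S, Spielman, DA: Sparsified Cholesky and multigrid solvers for connection Laplacians. In: *Proc. STOC*, pp. 842-850 (2016)
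15. Smale, S: Newton's method estimates from data at one point. In: *The Merging of Disciplines*, pp. 185-196. Springer, New York (1986)
16. Pólya, G: On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Am. Math. Soc.* **24**, 312-324 (1922)
17. Coppel, WA: *Disconjugacy*. Lecture Notes in Mathematics, vol. 220. Springer, Berlin (1971)
18. Karp, RM: Reducibility among combinatorial problems. In: *Complexity of Computer Computations*, pp. 85-103. Plenum, New York (1972)
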